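# Inference of Probabilistic Programs with Moment-Matching Gaussian Mixtures: Unconditional Convergence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Semantics runs a probabilistic program on Gaussian mixtures and restores the mixture form after each instruction by matching moments. Randone, Bortolussi, Incerto and Tribastone proved that it converges weakly along some sequence of moment orders, assuming that all intermediate distributions are determined by their moments and that no guard has mass on its boundary. We remove both assumptions and determine the rate. For every bounded program, matching at least $r$ moments at each location, in any way, gives error $O(\log\log r/\log r)$ in Kolmogorov distance, in Wasserstein distance and in each posterior moment. The error is $O(r^{-1/2})$ if the factors of each product are kept in program variables, which two extra variables always achieve. Both rates are optimal. We also give an explicit matching of arbitrary order with error $O(r^{-1/2})$ on every bounded program, and extend convergence to almost surely terminating loops.

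## 1 Introduction

A probabilistic program combines ordinary instructions with random draws and conditioning. Each instruction transforms a distribution over the program variables [Kozen 1981], and inference is the task of finding the final distribution, called the posterior.

The Gaussian Semantics of Randone et al. [2024] approximates the posterior without sampling. Its state is a Gaussian mixture (GM). At a location $v$, each component is transformed exactly and then replaced by a GM with the same moments up to a chosen order $R(v)$. The main guarantee, their Theorem 5.2, concerns bounded programs and has two hypotheses:

- **H1.** Every distribution arising in the exact semantics is determined by its moments.
- **H2.** The boundary of every guard has probability zero under the exact distribution that reaches it.

Its conclusion is that there exists a sequence of maps $R$ along which the approximate posteriors converge weakly to the exact one. The sequence comes from a diagonal argument. The theorem gives no rate, and does not say whether using one large order everywhere works.

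### 1.1 Motivating Example

The following program models a sensor with a cubic response, which saturates at 1 and then raises an alarm.

```
1: x = gauss(0,1)
2: u = x * x
3: y = x * u
4: x = 0; u = 0
5: if y > 1 then y = 1 else skip
6: if y >= 1 then alarm = 1 else skip
```

H1 fails after line 4, since the cube of a Gaussian is not determined by its moments [Berg 1988]. H2 fails at line 6, since $y$ has an atom at 1. Moving the threshold would change the result, because $y$ also has positive density just below 1. We show that Gaussian Semantics of order $r$ nevertheless computes this posterior with error $O(r^{-1/2})$.

### 1.2 Proposed Approach

Moments are only ever matched for the image of one Gaussian under one instruction. These images have exponential tails, however heavy the tails of the exact semantics are. This makes H1 unnecessary.

Matching also preserves polynomial identities. If $q=0$ almost surely, then $\mathbb E[q^2]=0$, and the identity survives any matching of order at least $2\deg q$. We use this to put each image in a normal form and to bound the matching error uniformly, even for degenerate components. The bound covers discontinuous test functions, which makes H2 unnecessary.

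*Contributions.*

1. We prove convergence without H1 and H2, for every way of matching moments and whenever $\min R\to\infty$, with rates in distances stronger than weak convergence (Theorem 5.1).
2. We prove that the rates are optimal, even for programs satisfying H1 and H2 (Theorem 6.1).
3. We address two questions left open by Randone et al.: computing a matching of arbitrary order (Proposition 4.1) and convergence for almost surely terminating loops (Theorem 5.2).

These results cover conditioning on events and on noisy measurements. For conditioning on the exact value of a continuous variable, we show that convergence fails even under H1 and H2, and we give a repair (Proposition 5.3).

*Paper Structure.* Sections 2 to 4 give the background and the two semantics. Section 5 states the approximation theorem and outlines its proof, and Section 6 gives the lower bounds. Sections 7 and 8 discuss related work and conclude. The appendices contain the remaining proofs in full.

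## 2 Background

*Notation.* Measures are finite and nonnegative. Except for outputs of programs with loops, they have moments of all orders. We write $\gamma_m$ for the standard Gaussian on $\mathbb R^m$, $\hat\mu$ for the characteristic function of $\mu$, and $F_*\mu$ for its image under $F$. Gaussians may be degenerate, so point masses are Gaussians. We write $\mu\equiv_r\nu$ if $\mu$ and $\nu$ give the same integral to all polynomials of degree at most $r$. We set
$$W(x)=1+|x|^2,\qquad M_k(\mu)=\int W^k\,d\mu .$$
Constants $C$ may change from line to line.

*Semialgebraic Sets.* For $\kappa\ge1$, let $\mathcal S_\kappa$ be the class of subsets of $\mathbb R^m$ defined by a Boolean combination of sign conditions on at most $\kappa$ polynomials of degree at most $\kappa$. The coefficients are unrestricted. We use three facts.

- **(S1)** $\mathcal S_\kappa$ is closed under complements and translations. Preimages under polynomial maps of degree at most 2 lie in $\mathcal S_{2\kappa}$.
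- **(S2)** A set in $\mathcal S_\kappa$ meets each line in at most $\kappa^2+1$ intervals, some of which may be points.
- **(S3)** There is $\kappa'=\kappa'(m,\kappa)$ such that $S+I\in\mathcal S_{\kappa'}$ for all $S\in\mathcal S_\kappa$ and all closed axis-parallel boxes $I$, possibly degenerate.

The last follows from Tarski–Seidenberg quantifier elimination, with the coefficients and the box as free variables [Basu et al. 2006].

*Distances.* For integers $k\ge0$ and $\kappa\ge1$, define
$$\|\mu-\nu\|_{k,\kappa}=\sup\Big\{\Big|\int_S W^k\varphi\,d(\mu-\nu)\Big| \;:\; S\in\mathcal S_\kappa,\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}.$$
For distributions on $\mathbb R^d$:

- $\|\cdot\|_{0,1}$ dominates the bounded Lipschitz distance, which metrizes weak convergence;
- $\|\cdot\|_{0,d}$ dominates the Kolmogorov distance;
- $2\|\cdot\|_{1,1}$ dominates the 1-Wasserstein distance;
- a multiple of $\|\cdot\|_{k,1}$ dominates the error in each moment of order at most $2k$.

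*Two Classical Results.* Richter's theorem states that for every $\mu$ and $r$ there is a finitely supported $\nu\equiv_r\mu$ [Schmüdgen 2017]. The inequality of Esseen [1966] states that for every real random variable $X$ and every $\delta>0$, with an absolute constant $C$,
$$\sup_c\mathbb P(c\le X\le c+\delta)\le C\delta\int_0^{1/\delta}|\mathbb Ee^{itX}|\,dt. \tag{1}$$

## 3 Syntax and Exact Probabilistic Semantics

### 3.1 Syntax

We use the language of Randone et al. [2024]. A program is a finite control-flow graph over variables $x\in\mathbb R^d$, with one entry and one exit. It is *bounded* if the graph is acyclic. A node may draw a fresh vector $g$ of independent variables with univariate GM laws. Write $z=(x,g)$.

A *state* node performs `skip` or an assignment $x_i=E(z)$, where $E$ is affine or is a product of two coordinates of $z$. *Test* and *observe* nodes carry a guard. A guard is `true`, `false`, a strict or weak linear inequality in $z$, or a condition $z_i==c$ or $z_i\ne c$.

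### 3.2 Supported Programs

*Observations.* An observe node restricts the distribution to the event where its guard holds. We also allow *noisy observations*, which multiply it by the $\mathcal N(0,\sigma^2)$ density at $x_i-c$, for a constant $\sigma>0$.

Randone et al. have a further *density rule* for `observe(x_i == c)`, which weights a path by the density of $x_i$ at $c$. A noisy observation is that rule applied to a scratch variable just assigned `x_i + gauss(0,σ)`. Other uses of the density rule are considered only in Section 5.1.

*Products.* A program *retains its factors* if each product assignment has the form $x_i=x_jx_l$ with $i\notin\{j,l\}$. Any program can be put in this form by copying the factors into two extra variables before each product. The exact posterior of the original variables does not change.

### 3.3 Exact Probabilistic Semantics

We combine the weight $p$ of a path and its distribution $D$ into one measure $pD$. On a path $v_0\cdots v_{L+1}$ from entry to exit, each inner node acts by a linear operator $K$ of the form
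$$\int f\,d(K\mu)=\beta\int\mathbb E\big[f(F(x,g))\,\mathbf 1_B(x,g)\big]\,\mu(dx). \tag{2}$$

- For a state node, $F$ performs the assignment, $B$ is the whole space and $\beta=1$.
- For a test or observe node, $F(x,g)=x$ and $\beta=1$. The set $B$ is the guard, or its complement if the path takes the false branch.
- For a noisy observation, $F(x,g)=x$, $\beta=(\sigma\sqrt{2\pi})^{-1}$ and $B=\{|x_i-c|\le\sigma g\}$. Here $g\ge0$ is an auxiliary variable with $\mathbb P(g\ge t)=e^{-t^2/2}$.

In all cases $F$ has degree at most 2, $B$ is defined by at most two affine functions, and $g$ has all moments.

The output $\mu_P$ is the sum over all paths of $K_L\cdots K_1\delta_0$. We call $P$ *valid* if $\mu_P\neq0$. Its posterior $[\![P]\!]$ is then $\mu_P$ normalized to mass one.

## 4 Gaussian Semantics

Suppose the input of a node is a finite positive combination of Gaussians. Then the law of $z$ is such a combination too. Applying the node to each Gaussian component of $z$ splits the output into *pieces*. For a noisy observation there is one piece for each component of $x$.

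A *matching scheme* is any rule that, given a nonzero piece $\mu$ and an order $r$, returns a finite positive combination of Gaussians $\nu\equiv_r\mu$. Given a scheme and a map $R$ from nodes to orders, Gaussian Semantics replaces every piece at every inner node $v$ by its match of order $R(v)$. Summing over paths gives $\mu_P^R$, and normalizing gives $[\![P]\!]^R$.

*Max Entropy Matching.* The scheme of Randone et al., called MEM, takes a match with the fewest components and breaks ties by a penalized entropy. It leaves Gaussians unchanged when $r\ge2$. For $r>2$ it requires solving a polynomial system.

*Quadrature Matching.* The following scheme avoids that system. Its idea, to discretize one direction and keep the others Gaussian, comes from nonlinear filtering [Klumpp et al. 2008].

**Proposition 4.1.** *Every piece has a match of order $r$ with at most $r+1$ components, given by a one-dimensional Gauss quadrature rule.*

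*Proof.* Let $z$ follow the Gaussian component that produces the piece. At a product node let $t$ be the first factor. At an inequality guard let $t$ be its linear form. At all other nodes, and whenever $t$ is almost surely constant, the piece is a multiple of a Gaussian and we keep it.

Otherwise write $z=tu+z^\perp$, where $u$ is a fixed vector and $z^\perp$ is Gaussian and independent of $t$. Take the law of $t$, restricted in the case of a guard to the half-line selected by $B$. Let $\sum_{j=0}^r p_j\delta_{t_j}$ be its Gauss rule. This rule has positive weights and is exact up to degree $2r+1$. Return
$$\sum_{j=0}^r p_j\,\mathrm{Law}\big(F(t_ju+z^\perp)\big).$$
Each law in the sum is Gaussian: at a product node, the first factor is the constant $t_j$. If $f$ is a polynomial of degree at most $r$, then $\mathbb Ef(F(tu+z^\perp))$, with $t$ fixed, is a polynomial in $t$ of degree at most $2r$. Hence the moments match. ∎

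The rule is computed from a symmetric tridiagonal eigenproblem of size $r+1$ [Golub and Welsch 1969], whatever the number of variables.

## 5 Universal Approximation Theorem

**Theorem 5.1.** *Let $P$ be a valid bounded program. For all $k,\kappa$ there are $C,r_0$, depending only on $P,k,\kappa$, such that for every matching scheme and every $R$ with $\min R\ge r\ge r_0$,*
$$\big\|[\![P]\!]^R-[\![P]\!]\big\|_{k,\kappa}\le C\,\frac{\log\log r}{\log r}.$$
*If $P$ retains its factors, or if the scheme is quadrature matching, then*
$$\big\|[\![P]\!]^R-[\![P]\!]\big\|_{k,\kappa}\le \frac{C}{\sqrt r}.$$

The definitions also apply to graphs with cycles, where the sums over paths are countable. Such a program *terminates almost surely* if, with probability one, a run reaches the exit or is rejected by an observation.

**Theorem 5.2.** *Let $P$ be valid and almost surely terminating, with no noisy observation on a cycle. For every matching scheme and every $\kappa$,*
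$$\big\|[\![P]\!]^R-[\![P]\!]\big\|_{0,\kappa}\to0\qquad\text{as }\min R\to\infty .$$

### 5.1 Scope of the Theorems

The statement of Randone et al. formally includes the density rule. Their proof, however, treats observe nodes like tests, and that argument requires an event of positive probability. Part (i) below shows that this restriction is necessary.

**Proposition 5.3.**

*(i) Consider the following program under the density rule.*

```
x1 = gauss(0,1); x2 = x1*x1; x2 = x2 + gauss(0,1); observe(x1 == c)
```

*It satisfies H1 and H2 and has posterior $\delta_c\otimes\mathcal N(c^2,1)$. For any fixed scheme and all but countably many $c$, its Gaussian Semantics has total weight zero for every $R$ with $\min R\ge4$.*

*(ii) Let a bounded program use the density rule at $J\ge1$ nodes, and let $P_\sigma$ replace these by noisy observations with parameter $\sigma$. Suppose $\mu_{P_\sigma}$ converges weakly to a finite measure $\mu\ne0$ as $\sigma\to0$. Put $\sigma_r=(\log\log r/\log r)^{1/(2J)}$. For every scheme, $[\![P_{\sigma_r}]\!]^R$ converges weakly to $\mu/\mu(\mathbb R^d)$ as $r=\min R\to\infty$.*

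### 5.2 Outline of the Proof

Call $D=G_*\gamma_{d+1}$ an *elementary law* on $\mathbb R^d$ if all coordinates of $G$ are affine except at most one, which is a product of two affine functions. Call it *retaining* if that coordinate is absent, or is the product of two other coordinates of $G$, possibly equal.

Up to its weight, every piece is dominated by an elementary law. That law is retaining if the program retains its factors. The central estimate is the following.

**Proposition 5.4.** *For all $d,k,\kappa$ there are $C,r_0$ with the following property. If $D$ is an elementary law on $\mathbb R^d$, $\mu\le D$, and $\nu\equiv_r\mu$ with $r\ge r_0$, then*
$$\|\mu-\nu\|_{k,\kappa}\le C\,\varepsilon(r)\,M_{k+1}(D).$$
*Here $\varepsilon(r)=r^{-1/2}$ if $D$ is retaining, and $\varepsilon(r)=\log\log r/\log r$ in general.*

The constants do not depend on $D$. This matters because we have no control over the components that a scheme creates.

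To prove the proposition, we change variables so that $D$ becomes a standard Gaussian with at most one extra quadratic coordinate. Matching moments makes the characteristic functions close on a large box, and a smoothing inequality converts this into the stated bound.

The delicate case is a quadratic coordinate close to a square. Such a coordinate can put mass $\sqrt\delta$ on an interval of length $\delta$, which would lose a square root in the rate. But one of its tails is then short, and this lets moments resolve shorter intervals. The two effects compensate each other.

Finally, the operators (2) are bounded between the distances $\|\cdot\|_{k,\kappa}$, so the local errors add up along each path. Appendix A gives the details.

## 6 Optimality of the Rates

The following programs satisfy H1 and H2, and the first retains its factors.

```
P1:  x1 = gauss(0,1); x2 = x1*x1
P2:  x = gauss(0,1)*gauss(0,1); if x > 0 then x = 1 else x = 0
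```

**Theorem 6.1.** *There is $c>0$ such that the following hold for $R\equiv r$ and all large $r$.*

*(a) With MEM or quadrature matching, the Kolmogorov and 1-Wasserstein errors on $P_1$ are at least $c/\sqrt r$.*

*(b) For some matching scheme, the Kolmogorov, 1-Wasserstein and Lévy–Prokhorov errors on $P_2$ are at least $c\log\log r/\log r$. So is the error in the posterior mean.*

*Proof of (a).* Both schemes are exact at the first instruction. For $r\ge4$ the output satisfies $\mathbb E(x_2-x_1^2)^2=0$. A parabola contains no line, so all components are point masses $(t_j,t_j^2)$. Their weights $p_j$ satisfy $\sum_jp_j\delta_{t_j}\equiv_{2r}\gamma_1$. There are at most $r+1$ of them, by Proposition 4.1 and the minimality of MEM.

We now use the classical formula for quadrature weights. Let $H_i$ be the orthonormal Hermite polynomials. The matrix with entries $\sqrt{p_j}H_i(t_j)$, $0\le i\le r$, has $r+1$ orthonormal columns. It is therefore square and orthogonal, so $1/p_j=\sum_{i\le r}H_i(t_j)^2$. Mehler's formula reads
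$$\sum_{i\ge0}\rho^iH_i(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}.$$
Taking $\rho=r/(r+1)$ gives $p_j\ge e^{-3/2}(r+1)^{-1/2}$ whenever $|t_j|\le1$.

Some $t_j$ lies in $[-1,1]$, because the second moment is 1. The Kolmogorov error is at least half its weight. Also, the points $t_j$ cut $[-1,1]$ into $N\le C\sqrt r$ intervals, so $\int_{-1}^1\min_j|t-t_j|\,dt\ge1/N$. The 1-Lipschitz function $\min_j|x_1-t_j|$ then gives the Wasserstein bound. ∎

*Proof of (b).* The product of two independent standard Gaussians has density $f(x)=K_0(|x|)/\pi$. The Bessel function $K_0$ is positive and continuous. It behaves like $\log(1/x)$ at zero and like $\sqrt{\pi/2x}\,e^{-x}$ at infinity. Hence
$$f(x)\ge C^{-1}e^{-2|x|}\log(e+1/|x|). \tag{3}$$
We construct a match of $f$ with a large atom at zero.

Let $G(z)=1-\tanh^{2r}z$. For $z=s+iv$ with $|v|\le\pi/8$,
$$|\tanh z|^2=\frac{\cosh2s-\cos2v}{\cosh2s+\cos2v}\le1-\tfrac12e^{-2|s|},\qquad |1-\tanh^2z|\le4e^{-2|s|}.$$
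It follows that
$$|G(z)|\le\min(2,4re^{-2|s|}),\qquad |G'(z)|\le8re^{-2|s|}\exp(-re^{-2|s|}/4).$$
On each horizontal line of this strip, $\int|G|\le C\log r$ and $\int|G'|\le C$.

Define the real even function
$$b(x)=\frac1{2\pi}\int_{\mathbb R} G(\pi t/16)\,e^{-itx}\,dt .$$
Move the contour to $\operatorname{Im}t=-2\operatorname{sgn}x$. Estimating directly, and also after one integration by parts, gives
$$|b(x)|\le Ce^{-2|x|}\min(\log r,\,1/|x|).$$
The function $u/\log(e+u)$ is increasing. So (3) gives $p|b|\le f$, where $p=c'\log\log r/\log r$ and $c'>0$ is an absolute constant.

Since $\hat b(t)=1+O(t^{2r})$, the signed density $b$ has the same moments as $\delta_0$ up to order $r$. Thus $p\delta_0+(f-pb)\,dx$ is a probability measure that matches $f$ to order $r$. Replace its second summand by a finitely supported match using Richter's theorem, and symmetrize. The result is a symmetric GM with mass at least $p$ at zero.

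Use this match at the product node and MEM elsewhere. All later pieces are point masses and stay unchanged. The output is a Bernoulli law with parameter at most $(1-p)/2$, while the exact parameter is $1/2$. All four errors are at least $p/2$. ∎

## 7 Further Related Work

*Inference.* DeGAS [Randone et al. 2026] smooths the second-order Gaussian Semantics and converges to that semantics as the smoothing vanishes. Laurel and Misailovic [2020] also smooth programs, and Proposition 5.3(ii) uses the same general device. Figueiredo et al. [2025] obtain Wasserstein guarantees for uncertainty propagation by quantization, with approximations chosen to make that distance small. Our first bound assumes only that moments agree.

*Moment Matching.* Passing from moments to characteristic functions, and then to probabilities by anticoncentration, is an established method [Klivans and Meka 2013]. Diakonikolas et al. [2010] use Fourier mollification for the same purpose. Diakonikolas and Kane [2026] show that matching $\tilde O(k^2/\epsilon^2)$ moments of a Gaussian determines, within $\epsilon$, the probability that a degree-$k$ polynomial is positive, in every dimension. The Gaussian case of Proposition 5.4 is a fixed-dimension statement of this kind, and we claim no novelty for its method or exponent. Those results do not give the general case, because the moments of a product say nothing about its discarded factors. Lemma A.2 adapts the classical smoothing inequality [Bhattacharya and Ranga Rao 1976].

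*Exponential Tails.* Polynomial approximation is logarithmically slow under two-sided exponential weights and polynomially fast under one-sided ones. See Bizeul and Klartag [2025], and the work of Lubinsky cited there. They use the Meixner–Pollaczek generating function, which comes from a conformal map of the disc onto a strip. Lemma A.3 combines an asymmetric version of that map with the defect integral used for Krylov approximations [Jawecki et al. 2020].

## 8 Conclusions

Gaussian Semantics converges without moment determinacy, continuity of guards, or a special schedule of orders. Its worst-case rate over all schemes is $\log\log r/\log r$. The rate becomes $r^{-1/2}$ when factors are retained or quadrature matching is used.

Some questions remain. The logarithmic lower bound uses a specially built scheme, so for MEM on programs that discard factors we only know that the worst-case rate lies between the two. We have not estimated how the constants grow with the program. We give no rate for unbounded loops and do not analyze pruning.

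## A Proof of the Universal Approximation Theorem

### A.1 Preliminary Results

**Lemma A.1.** *If $S\in\mathcal S_\kappa$, then $\gamma_m\big((S+[-\delta,\delta]^m)\setminus S\big)\le C(m,\kappa)\,\delta$.*

*Proof.* Add the segments $[-\delta,\delta]e_j$ to $S$ one at a time. By (S3) and (S2), at step $j$ each line parallel to $e_j$ gains a set of length at most $C\delta$. Apply Fubini's theorem and sum over $j$. ∎

Let $Z_1,Z_2,\dots$ be independent, with density proportional to $(\sin(t/4)/t)^4$. They are symmetric and have finite variance. Their characteristic function vanishes outside $[-1,1]$.

**Lemma A.2 (Smoothing).** *Let $\mu,\nu$ be probability measures on $\mathbb R^m$, let $r\ge1$, and let $\delta_1,\dots,\delta_m\in[1/r,1]$. Assume $\int|v|^2d\mu\le r$ and*
$$|\hat\mu(\theta)-\hat\nu(\theta)|\le r^{-2m-1}\quad\text{whenever }|\theta_j|\le1/\delta_j\text{ for all }j.$$
*Put $I=\prod_j[-\delta_j,\delta_j]$, $Z=(\delta_jZ_j)_{j\le m}$ and $\omega_\kappa=\sup_{S\in\mathcal S_\kappa}\mu((S+I)\setminus S)$. For each $\kappa$ there are $C,\kappa'$, depending only on $m,\kappa$, such that for all $S\in\mathcal S_\kappa$ and all Borel $\psi$ with $|\psi|\le1$,*
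$$\Big|\int_S\psi\,d(\mu-\nu)\Big|\le C\Big(\frac1r+\omega_{\kappa'}\Big)+\int\mathbb E|\psi(v+Z)-\psi(v)|\,(\mu+\nu)(dv).$$

*Proof.* Let $\tau=\sup_A|\mathbb E(\nu-\mu)(A-Z)|$, the supremum being over Borel sets. By Fourier inversion, the convolutions of $\mu$ and $\nu$ with the law of $Z$ have densities that differ by at most $r^{-m-1}$. By Markov's inequality, the first convolution has mass at most $C/r$ outside $[-r,r]^m$. Now $\tau$ is the integral of the positive part of the difference of the densities, so $\tau\le C/r$.

Take $\kappa'$ from (S3) applied to $\mathcal S_{2\kappa}$, and write $\omega=\omega_{\kappa'}$. Adding $I$ repeatedly gives
$$\mu((A+jI)\setminus A)\le j\omega\qquad(A\in\mathcal S_{2\kappa},\ j\in\mathbb N). \tag{4}$$

Let $\Delta=\sup_{A\in\mathcal S_{2\kappa}}(\nu-\mu)(A)$. Taking complements shows that $\Delta$ also bounds $(\mu-\nu)(A)$. Fix $j=j(m)$ with $\alpha=\mathbb P(Z\in jI)\ge3/4$. For $A\in\mathcal S_{2\kappa}$ put $A^+=A+jI$.

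If $z\in jI$, then $A\subseteq A^+-z\subseteq A+2jI$, so
$$(\nu-\mu)(A^+-z)\ge(\nu-\mu)(A)-2j\omega.$$
For any $z$, applying (4) to $A-z$ gives $(\nu-\mu)(A^+-z)\ge-\Delta-j\omega$. Averaging over $Z$,
$$\tau\ge\alpha(\nu-\mu)(A)-(1-\alpha)\Delta-2j\omega .$$
Taking the supremum over $A$ yields $\Delta\le2\tau+4j\omega$.

Now let $f=\psi\mathbf 1_S$. We have $|\int\mathbb Ef(v+Z)\,(\mu-\nu)(dv)|\le2\tau$, and
$$|f(v+z)-f(v)|\le|\psi(v+z)-\psi(v)|+\mathbf 1_{S\triangle(S-z)}(v).$$
Let $j(z)$ be the least positive integer with $z\in j(z)I$. By (4) for $S$ and its complement, $\mu(S\triangle(S-z))\le2j(z)\omega$. This set lies in $\mathcal S_{2\kappa}$, so its $\nu$-measure is at most $2j(z)\omega+\Delta$. Since $\mathbb Ej(Z)\le C$, the lemma follows. ∎

The next lemma quantifies the benefit of one short tail.

**Lemma A.3.** *Let $X,X'$ be real random variables with equal moments up to order $2n$, where $n\ge2$. Let $0<b\le a$, and suppose $\mathbb Ee^{2sX}\le H^2$ for $-a\le s\le b$. Then*
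$$|\mathbb Ee^{iX}-\mathbb Ee^{iX'}|\le\frac{4nH}{b}\exp\Big(-\frac{n-1}{2}\cdot\frac{b^2}{a^2}\,e^{-\pi/a}\Big).$$

*Proof.* Put $\ell=a+b$ and $\alpha=\pi b/\ell\le\pi/2$, so that $\sin\alpha\ge2b/\ell\ge b/a$. On the unit disc define
$$\Phi(\zeta)=\frac{\ell}{i\pi}\log\frac{1-e^{i\alpha}\zeta}{1-e^{-i\alpha}\zeta}.$$
The fraction maps the disc onto the half-plane $\alpha-\pi<\arg<\alpha$. Hence $-a<\operatorname{Re}\Phi<b$. Also $\Phi(0)=0$ and $\Phi'=-c/Q$, where
$$Q(\zeta)=1-2\zeta\cos\alpha+\zeta^2,\qquad c=\frac{2\ell\sin\alpha}{\pi}\ge b .$$

Expand $e^{\Phi(\zeta)x}=\sum_jP_j(x)\zeta^j$. Each $P_j$ is a polynomial of degree at most $j$. Cauchy's formula and Minkowski's inequality, on circles of radius tending to 1, give $\mathbb E|P_j(X)|^2\le H^2$. For $j\le n$ the same bound holds for $X'$, because the moments agree.

The operator $Q\partial_\zeta+cx$ annihilates the full series. Comparing coefficients gives
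$$(Q\partial_\zeta+cx)\sum_{j<n}P_j\zeta^j=-nP_n\zeta^{n-1}+(n-1)P_{n-1}\zeta^n. \tag{5}$$

For $0\le t\le1$ let $u=e^{-\pi t/\ell}$ and $\zeta(t)=(1-u)/(e^{i\alpha}-ue^{-i\alpha})$. Then $\Phi(\zeta(t))=it$, and
$$1-|\zeta(t)|^2=\frac{4u\sin^2\alpha}{(1-u)^2+4u\sin^2\alpha}\ge u\sin^2\alpha\ge\rho:=\frac{b^2}{a^2}e^{-\pi/a}.$$

Set $p_t(x)=\sum_{j<n}P_j(x)\zeta(t)^j$, so that $p_0=1$. Since $\zeta'(t)=-iQ/c$, the defect $(\partial_t-ix)p_t$ equals $-i/c$ times the right side of (5). Integrating the derivative of $e^{-itx}p_t(x)$ gives, for real $x$,
$$|p_1(x)-e^{ix}|\le\int_0^1|(\partial_t-ix)p_t(x)|\,dt\le\frac nc(1-\rho)^{(n-1)/2}\big(|P_n(x)|+|P_{n-1}(x)|\big).$$
Take expectations at $X$ and at $X'$, and use $\mathbb Ep_1(X)=\mathbb Ep_1(X')$. ∎

**Lemma A.4 (Stability).** *Let $K$ have the form (2) with $\beta=1$, where the input and output dimensions may differ. Then*
$$M_k(K\mu)\le CM_{2k}(\mu),\qquad \|K\mu-K\nu\|_{k,\kappa}\le C\|\mu-\nu\|_{2k+1,\,2\kappa+2}.$$
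*The constant depends only on $k$, $F$ and the law of $g$.*

*Proof.* We have $W(F(x,g))\le CW(x)^2W(g)^2$, which gives the first bound.

Let $f=W^k\varphi\mathbf 1_S$ be a test function for $\|\cdot\|_{k,\kappa}$. For fixed $g$,
$$f(F(x,g))\mathbf 1_B(x,g)=W(x)^{2k+1}\varphi_g(x)\mathbf 1_{S_g}(x),\qquad \varphi_g(x)=\frac{(W^k\varphi)(F(x,g))}{W(x)^{2k+1}},$$
where $S_g\in\mathcal S_{2\kappa+2}$. We have $|\nabla W|\le W$ and $|\nabla_xF|\le CW(x)^{1/2}W(g)^{1/2}$. So both the supremum and the Lipschitz constant of $\varphi_g$ are at most $CW(g)^{2k+1}$. Integrate against $\mu-\nu$ and average over $g$. ∎

### A.2 Proof of Proposition 5.4

Write $D=G_*\gamma_{d+1}$ and $M=M_1(D)\ge1$. All constants, and the meaning of "large $r$", depend only on $d,k,\kappa$. We repeatedly use that the coefficients of a quadratic polynomial in boundedly many variables are at most $C$ times its Gaussian $L^2$ norm.

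**Step 1: reduction to $k=0$ and $\mu=D$.** We have $W(G(\xi))^k\le CM^kW(\xi)^{2k}$ and $W^{2k}\gamma_{d+1}\le C\,\mathcal N(0,2\,\mathrm{Id})$. Therefore $W^k\mu\le HD_1$, where $H=CM^k$ and $D_1$ is the law of $G(\sqrt2\xi)$ for $\xi\sim\gamma_{d+1}$. The law $D_1$ is elementary, is retaining if $D$ is, and satisfies $M_1(D_1)\le CM$.

The measure
$$\nu_1=D_1+H^{-1}W^k(\nu-\mu)$$
is nonnegative, and $\nu_1\equiv_{r-2k}D_1$. The special case of the proposition therefore gives
$$\|\mu-\nu\|_{k,\kappa}=H\|D_1-\nu_1\|_{0,\kappa}\le C\varepsilon(r)M^{k+1}\le C\varepsilon(r)M_{k+1}(D),$$
the last step by Jensen's inequality. From now on $k=0$ and $\mu=D$.

**Step 2: changes of variables.** Suppose $D=\Psi_*\mu'$, where $\Psi$ and $\Lambda$ are polynomial maps of degree at most 2 and $\Lambda\circ\Psi$ is the identity. The polynomial $|x-\Psi(\Lambda(x))|^2$ has degree at most 8 and integral zero under $D$. For $r\ge8$ it also has integral zero under $\nu$. Hence $\nu=\Psi_*\nu'$ with $\nu'=\Lambda_*\nu$. Moreover $\nu'\equiv_{2n}\mu'$ for $n=\lfloor r/4\rfloor$.

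By (S1), it suffices to bound $\int_S\psi\,d(\mu'-\nu')$ for $S\in\mathcal S_{2\kappa}$ and $\psi=\varphi\circ\Psi$. We do so with Lemma A.2, noting that $|\psi(v+z)-\psi(v)|\le|\Psi(v+z)-\Psi(v)|$.

The affine coordinates of $G$ form a Gaussian vector. Write it as $\Psi_0(y)$, where $y\sim\gamma_m$, $0\le m\le d$, and $\Psi_0$ is affine and injective. Let $U$ be the remaining coordinate, if there is one.

**Step 3: $U$ is absent or is a polynomial of degree at most 2 in $y$.** This includes all retaining laws. Step 2 applies with $\mu'=\gamma_m$, and the coefficients of $\Psi$ are at most $CM^{1/2}$. If $m=0$, then $\nu=D$.

Otherwise take all $\delta_j$ equal to $\delta=\sqrt{em/n}$. If $|\theta_j|\le1/\delta$ for all $j$, then $|\theta|^2\le n/e$. Taylor's formula gives
$$|\hat\mu'(\theta)-\hat\nu'(\theta)|\le\frac{2\,\mathbb E\langle\theta,y\rangle^{2n}}{(2n)!}=\frac{2|\theta|^{2n}}{2^nn!}\le2^{1-n}.$$
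So Lemma A.2 applies for large $r$. Lemma A.1 gives $\omega_{\kappa'}\le C\delta$. Also
$$|\Psi(y+z)-\Psi(y)|\le CM^{1/2}|z|(1+|y|+|z|),$$
and $\mu'$ and $\nu'$ have the same second moments. The last term in Lemma A.2 is thus at most $CM^{1/2}\delta$. The total is at most $CMr^{-1/2}$.

**Step 4: a normal form for the remaining case.** Each factor of $U$ is an affine function of $y$ plus a linear function of a vector $\eta\sim\gamma_2$ independent of $y$. After rotating $\eta$,
$$U=q(y)+s_0(w_1+w_2),\qquad w_j=\lambda_j\eta_j^2+l_j(y)\eta_j,$$
where $\deg q\le2$ and the $l_j$ are affine. Put $s_j=(\lambda_j^2+\mathbb El_j(y)^2)^{1/2}$ for $j=1,2$. Since Step 3 does not apply, we can order the indices and choose $s_0\neq0$ so that
$$1=s_1\ge s_2,\qquad \lambda_1\ge0 .$$
We have $s_0^2\le\mathbb E\operatorname{Var}(U\mid y)\le M$. Also $q=\mathbb E[U\mid y]-s_0(\lambda_1+\lambda_2)$, so the coefficients of $q$ are at most $CM^{1/2}$.

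Let $h=1/\log r$. Define $w=w(y,\eta)$ and a scale $\rho$ as follows.

- *Case I: $\lambda_1\le h$.* Put $w=w_1+w_2$ and $\rho=1$.
- *Case II: $\lambda_1>h$.* Put $\rho=\max(s_2,h)$ and complete the square:
$$w=w_1+w_2+\frac{l_1(y)^2}{4\lambda_1}=\lambda_1\Big(\eta_1+\frac{l_1(y)}{2\lambda_1}\Big)^2+w_2 .$$

In both cases $U=\tilde q(y)+s_0w$, where $\tilde q$ has degree at most 2 and coefficients at most $CM^{1/2}/h$. Step 2 applies with $\mu'$ the law of $(y,w)$ and
$$\Psi(y,w)=(\Psi_0(y),\ \tilde q(y)+s_0w).$$

Let $\Gamma=1+|y|^2+|\eta|^2$, and note that $\mathbb Ee^{\Gamma/4}\le C$. Since $|l_j(y)|\le s_j\sqrt{1+|y|^2}$, we have $|w_j|\le2s_j\Gamma$. For large $r$, in both cases,
$$-4\rho\,\Gamma\le w\le\Gamma/h. \tag{6}$$

We will apply Lemma A.2 in dimension $m+1$. We use the width $\delta_y=h^4$ in each coordinate of $y$, and the width $\delta_w=1000\rho h$ in $w$. For large $r$ these lie in $[1/r,1]$, and the second moment of $\mu'$ is at most $C/h^2\le r$.

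**Step 5: characteristic functions.** Let $X=\langle\theta,y\rangle+\vartheta w$ with $|\theta_j|\le1/\delta_y$ and $0\le\vartheta\le1/\delta_w$. Negative $\vartheta$ follows by complex conjugation. Take $a=4\pi h$ and $b=h^3$, so that $b\le a\le1$ for large $r$. By (6) and $\rho\ge h$,
$$4s\vartheta w\le\frac{64\pi}{1000}\,\Gamma\quad(-a\le s\le0),\qquad 4s\vartheta w\le\frac{4}{1000}\,\Gamma\quad(0\le s\le b).$$
Both bounds are at most $\Gamma/4$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{2sX}\le C\exp(4mh^{-8})$ for $-a\le s\le b$.

Since $e^{-\pi/a}=r^{-1/4}$, Lemma A.3 gives
$$|\hat\mu'(\theta,\vartheta)-\hat\nu'(\theta,\vartheta)|\le Crh^{-3}\exp\Big(2mh^{-8}-\frac{(n-1)h^4}{32\pi^2r^{1/4}}\Big).$$
Here $n=\lfloor r/4\rfloor$ and $1/h=\log r$. For large $r$ the right side is below $r^{-2m-3}$, as Lemma A.2 requires.

**Step 6: anticoncentration.** We claim that
$$\Omega:=\mathbb E\,\sup_c\mathbb P(c\le w\le c+\delta_w\mid y)\le Ch\log(1/h). \tag{7}$$

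Given $y$, the variables $w_1,w_2$ are independent, and $w-w_1-w_2$ is constant. With $A_j=1+4\lambda_j^2t^2$, a Gaussian integral gives
$$\chi_j(t):=\big|\mathbb E[e^{itw_j}\mid y]\big|=A_j^{-1/4}\exp\big(-t^2l_j(y)^2/(2A_j)\big).$$
For a Gaussian variable $l$ with mean $u$ and variance $v$, and for $\tau\ge0$,
$$\mathbb Ee^{-\tau l^2}=(1+2\tau v)^{-1/2}e^{-\tau u^2/(1+2\tau v)}\le(1+2\tau\,\mathbb El^2)^{-1/2},$$
because $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$. Consequently
$$\mathbb E\chi_j\le A_j^{1/4}(1+s_j^2t^2)^{-1/2},\qquad \mathbb E\chi_j^2\le(1+s_j^2t^2)^{-1/2}.$$
By (1),
$$\Omega\le C\delta_w\int_0^{1/\delta_w}\mathbb E[\chi_1\chi_2]\,dt .$$

In Case I we have $A_1\le5$ on this range, and $\chi_2\le1$. So $\Omega\le C\delta_w\operatorname{arsinh}(1/\delta_w)$ with $\delta_w=1000h$, which gives (7).

In Case II, the Cauchy–Schwarz inequality gives
$$\mathbb E[\chi_1\chi_2]\le(1+t^2)^{-1/4}(1+s_2^2t^2)^{-1/4}.$$
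If $s_2\le h$, bound this by $t^{-1/2}$. Then $\Omega\le C\sqrt{\delta_w}\le Ch$, since $\delta_w=1000h^2$. If $s_2>h$, bound it by $(1+s_2^2t^2)^{-1/2}$. Then $\Omega\le C(\delta_w/s_2)\operatorname{arsinh}(s_2/\delta_w)$, where $\delta_w/s_2=1000h$. This proves (7).

**Step 7: the boundary term.** Let $S\in\mathcal S_{\kappa'}$ and $I=[-\delta_y,\delta_y]^m\times[-\delta_w,\delta_w]$. Put
$$S'=S+\big(\{0\}\times[-2\delta_w,2\delta_w]\big),\qquad T=\{(y,\eta):(y,w(y,\eta))\in S'\}.$$
By (S2), for each $y$ the section of $S'\setminus S$ is covered by $C$ intervals of length $\delta_w$. Hence
$$\gamma_{m+2}(T)=\mu'(S')\le\mu'(S)+C\Omega .$$

If $\Gamma\le1/h$ and $|y'-y|_\infty\le\delta_y$, then for large $r$
$$|w(y',\eta)-w(y,\eta)|\le C\delta_y\sqrt\Gamma/h\le Ch^{5/2}\le\delta_w .$$
Suppose that $\Gamma\le1/h$ and $(y,w(y,\eta))\in S+I$. Choose $(y',w')\in S$ with $|y'-y|_\infty\le\delta_y$ and $|w'-w(y,\eta)|\le\delta_w$. The last display shows that $(y',\eta)\in T$. Thus $(y,\eta)\in T+[-\delta_y,\delta_y]^{m+2}$.

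By (S3) and (S1), $T$ has bounded complexity. Lemma A.1 and Markov's inequality now give
$$\mu'(S+I)\le\mathbb P(\Gamma>1/h)+\gamma_{m+2}(T)+C\delta_y\le\mu'(S)+Ch\log(1/h).$$
So $\omega_{\kappa'}\le Ch\log(1/h)$.

**Step 8: conclusion.** The coefficient bounds of Step 4 give
$$|\Psi(y+z,w+z')-\Psi(y,w)|\le CM^{1/2}\big(h^{-1}|z|(1+|y|+|z|)+|z'|\big).$$
Under both $\mu'$ and $\nu'$ the mean of $|y|^2$ is $m$. The last term in Lemma A.2 is therefore at most $CM^{1/2}(\delta_y/h+\delta_w)\le CM^{1/2}h$. Altogether,
$$\|D-\nu\|_{0,\kappa}\le CMh\log(1/h)=CM\,\frac{\log\log r}{\log r}.\qquad∎$$

### A.3 Proof of Theorem 5.1

Let $\varepsilon(r)$ be the rate claimed in the theorem. Fix a path, or a prefix of a path. Let $\mu_j$ and $\tilde\mu_j$ be the exact and approximate measures after its $j$-th inner node. Divide both by the product of the constants $\beta$ met so far, so that we may take $\beta=1$ in (2). We prove by induction on $j$ that, for all $k,\kappa$,
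$$\|\tilde\mu_j-\mu_j\|_{k,\kappa}\le C\varepsilon(r)\quad\text{for large }r, \tag{8}$$
with constants independent of the scheme and of $R$.

For $j=0$ both measures are $\delta_0$. For $j\ge1$, the triangle inequality gives
$$\|\tilde\mu_j-\mu_j\|_{k,\kappa}\le\|\tilde\mu_j-K_j\tilde\mu_{j-1}\|_{k,\kappa}+\|K_j\tilde\mu_{j-1}-K_j\mu_{j-1}\|_{k,\kappa}.$$
The second term is at most $C\varepsilon(r)$, by Lemma A.4 and the induction hypothesis.

For the first term, let $p_\alpha N_\alpha$ be the weighted Gaussian components that produce the pieces. The piece of index $\alpha$ is at most $p_\alpha D_\alpha$, where $D_\alpha=F_*N_\alpha$. The law $D_\alpha$ is elementary, since it involves at most $d+1$ jointly Gaussian variables. It is retaining at every node other than a product, and at every node if $P$ retains its factors. Apply Proposition 5.4 to each piece and sum:
$$\|\tilde\mu_j-K_j\tilde\mu_{j-1}\|_{k,\kappa}\le C\varepsilon(r)\sum_\alpha p_\alpha M_{k+1}(D_\alpha)\le C\varepsilon(r)\,M_{2k+2}(\tilde\mu_{j-1}). \tag{9}$$

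It remains to justify the outer bound of (9), with $\varepsilon(r)=r^{-1/2}$, for quadrature matching at a product node. There the match of $F_*N_\alpha$ is $F_*\tilde N_\alpha$, where $\tilde N_\alpha$ is obtained from $N_\alpha$ by replacing the law of $t$ with its Gauss rule. Thus $\tilde N_\alpha\equiv_rN_\alpha$. Apply Lemma A.4 to $F_*$, and Proposition 5.4 to the Gaussian $N_\alpha$:
$$\|F_*\tilde N_\alpha-F_*N_\alpha\|_{k,\kappa}\le Cr^{-1/2}M_{2k+2}(N_\alpha).$$
Summing with weights $p_\alpha$ gives the required bound.

Finally,
$$M_{2k+2}(\tilde\mu_{j-1})\le M_{2k+2}(\mu_{j-1})+\|\tilde\mu_{j-1}-\mu_{j-1}\|_{2k+2,1}\le C,$$
by Lemma A.4 and the induction hypothesis. This proves (8). The constants in (8) do not depend on the parameters $\sigma$ of noisy observations, because after division these enter only through $B$.

Restore the constants $\beta$ and sum over the finitely many paths. This gives $\|\mu_P^R-\mu_P\|_{k,\kappa}\le C\varepsilon(r)$. In particular, the total masses $m^R$ of $\mu_P^R$ and $m$ of $\mu_P$ differ by at most $C\varepsilon(r)$. So $m^R\ge m/2>0$ for large $r$, and
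$$\big\|[\![P]\!]^R-[\![P]\!]\big\|_{k,\kappa}\le\frac{\|\mu_P^R-\mu_P\|_{k,\kappa}}{m^R}+M_k(\mu_P)\Big|\frac1{m^R}-\frac1m\Big|\le C\varepsilon(r).\qquad∎$$

## B Auxiliary Proofs

*Proof of Theorem 5.2.* Each path visits each noisy observation at most once. So the product of the constants $\beta$ along any path is at most some fixed $\beta_*$.

Divide out these constants as in Appendix A.3. Let $t_n$ and $t_n^R$ be the total exact and approximate masses of the finitely many prefixes that apply $n$ operators. Almost sure termination gives $t_n\to0$. For fixed $n$, (8) gives $t_n^R\to t_n$ as $\min R\to\infty$.

Assignments and matching preserve mass, tests split it between their branches, and observations cannot increase it. Hence the complete paths with at least $n$ inner nodes contribute mass at most $\beta_*t_n$ to $\mu_P$ and at most $\beta_*t_n^R$ to $\mu_P^R$. Apply (8) to the finitely many shorter paths. We obtain
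$$\limsup_{\min R\to\infty}\|\mu_P^R-\mu_P\|_{0,\kappa}\le2\beta_*t_n .$$
Let $n\to\infty$ and normalize as before. ∎

*Proof of Proposition 5.3.* (i) All the exact distributions have a moment generating function near zero, so H1 holds. The line $x_1=c$ has probability zero, so H2 holds. Before the observation the joint density is smooth and positive, and the density rule gives the stated posterior.

When $\min R\ge4$, the GM after the second instruction is carried by the parabola $x_2=x_1^2$. It therefore consists of finitely many point masses. At the third instruction $x_1$ has variance zero in each piece, and matching preserves this. So $x_1$ has finite support when it reaches the observation.

There are countably many maps $R$, so the union of these supports is countable. For $c$ outside this union, every component receives weight zero.

(ii) The constants in (8) do not depend on $\sigma$. Restoring the factors $\beta$ gives, for $\sigma\le1$,
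$$\|\mu^R_{P_\sigma}-\mu_{P_\sigma}\|_{0,1}\le C\sigma^{-J}\,\frac{\log\log r}{\log r}.$$
For $\sigma=\sigma_r$ the right side tends to zero, and so does $\sigma_r$. Hence $\mu^R_{P_{\sigma_r}}\to\mu$ weakly. Since $\mu\ne0$, the normalized measures converge too. ∎
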